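# Decision independent dependence between skewed rows in joint chance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A joint chance constraint splits into individual ones when the copula of its weighted rows does not depend on the weights. This paper asks which skewed rows, with a density in dimension at least two, allow such a dependence. We prove that a skewed generalized hyperbolic (GH) row with $\chi>0$ and finite variance allows none, unless its index is zero. For $K$ linear inequalities in at least $3K$ variables, with GH rows of nonzero index, $\chi,\psi>0$ and generic skewness vectors, only the product copula can be constant on an open set of decisions. We then introduce pencil distributions, a skewed extension of the elliptical ones. For weights of arbitrary sign, we describe all their decision independent joint distributions and derive an exact reformulation, which is conic for each allocation of the risk. For such weights and under smoothness assumptions, pencil rows are the only ones that can be coupled in a decision independent way through comonotonic or countermonotonic scalar statistics.

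**Keywords:** chance constraints, generalized hyperbolic distributions, copulas, comonotonicity, pencils of quadrics.

## 1 Introduction

We study joint chance constraints whose inequalities are linear in the random data and arbitrary in the decision:

$$\text{(JP)}\qquad \min_{x\in X}\ g_0(x)\quad\text{s.t.}\quad \mathbb P\big((c^k)^\top g^k(x)\le\beta_k,\ k=1,\dots,K\big)\ge1-\epsilon. \tag{1}$$

Here $X\subset\mathbb R^n$, $0<\epsilon<1/2$ and $g^k:\mathbb R^n\to\mathbb R^{d_k}$. Throughout, each row $c^k$ has a density on $\mathbb R^{d_k}$ with $d_k\ge2$.

For nonzero weights $w=(w_1,\dots,w_K)$, let $C_w$ be the copula of $(w_1^\top c^1,\dots,w_K^\top c^K)$. If $C_w$ is one fixed copula $C$, the constraint in (1) holds exactly when some $y\in[0,1]^K$ satisfies

$$\mathbb P\big((c^k)^\top g^k(x)\le\beta_k\big)\ge y_k,\quad k=1,\dots,K,\qquad C(y)\ge1-\epsilon. \tag{2}$$

For independent rows, this decomposition goes back to Miller and Wagner [12]. Henrion and Strugarek [9] used copulas for separable constraints, where no weights occur. Archimedean copulas were applied to nonseparable constraints by Cheng et al. [5] and, for normal mean-variance mixture rows, by Nguyen and Lisser [13]. However, van Ackooij and de Oliveira [16] showed by a Gaussian example that $C_w$ may vary with $w$. Zhang and Lisser studied eventual convexity with decision dependent copulas and skewed rows [18], and with separable GH data [19].

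Liu, Peng and Lisser [11] singled out skewness and dependence between rows as two gaps in this theory. They treated the first with Gaussian mixtures and GH distributions. For the second they introduced group-comonotonicity and group-countermonotonicity, which give the same copula for all nonnegative weights. These two parts cannot be combined. By [11, Propositions 4.1 and 4.2], both structures make the entries of each row comonotonic, so the row has no density. This leaves the question of whether nondegenerate skewed rows can be dependent in a decision independent way, and which ones. We give three answers.

First, skewed GH rows essentially cannot. If such a row has $\chi>0$, finite variance and index $\lambda\ne0$, and the copula is unchanged as the weights of this row vary in an open set, then the row is independent of the other weighted rows (Theorem 2.1). This covers the normal inverse Gaussian (NIG), hyperbolic and finite variance skewed $t$ distributions, and the copula is arbitrary. A version holds when all rows share the weight $x$, provided $\chi,\psi>0$, $n\ge3K$ and the skewness vectors are generic (Theorem 2.2).

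Second, a large class of skewed rows can. We call them pencil distributions. Each has a scalar radius, and the joint distributions that are decision independent for all weights correspond one-to-one to the copulas of the radii (Theorem 3.2).

Third, among smooth densities there is no other such class. If a coupling is decision independent for all weights and makes regular scalar statistics of two rows comonotonic or countermonotonic, then both rows have pencil distributions (Theorem 4.2).

Several ingredients have precedents. Second-order cone (SOC) reformulations are classical for elliptical rows [4], and Giorgi and McNeil [7] found that the skew-Cauchy distribution also has ellipsoidal quantile regions. Coupling vectors through scalar statistics is used in [3]. Theorem 3.1 extends the constant volume property of caps between homothetic quadrics (see [6]) and, in the plane, its analogue for pencils of conics used by Tabachnikov [15]. The polynomial moment conditions we exploit are those of the Radon transform [8]. They were used to characterize ellipsoids in [10] and [2].

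Section 2 treats GH rows. Section 3 introduces pencil distributions and their dependence structures. Section 4 proves the converse for extreme dependence, and Section 5 concludes.

## 2 Dependent rows under generalized hyperbolic distribution

For a row $c$ and $w\ne0$, let $F_w$ be the distribution function of $w^\top c$, and put $U_w=F_w(w^\top c)$. Thus $C_w$ is the distribution of $(U^1_{w_1},\dots,U^K_{w_K})$.

**Definition 2.1.** *A joint distribution of the rows is decision independent on a set of weights if $C_w$ is constant on that set. When no set is named, all nonzero $w_1,\dots,w_K$ are meant.*

We write $c\sim GH_d(\lambda,\chi,\psi,\mu,\Sigma,\gamma)$ if $c$ is distributed as $\mu+W\gamma+\sqrt W\,\Sigma^{1/2}N$. Here $N$ is standard normal, and $W$ is independent of $N$ with the generalized inverse Gaussian (GIG) density
$$\pi(t)\propto t^{\lambda-1}e^{-(\chi/t+\psi t)/2},\qquad t>0.$$

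**Assumption 2.1.** *$\Sigma$ is positive definite, $\chi>0$, and either $\psi>0$, or $\psi=0$ and $\lambda<-2$.*

For $\gamma\neq0$, the last condition says that $c$ has finite variance. Rescaling $W$, we take $\chi=1$ in this section. Let $Q_a(p)$ be the $p$-quantile of $aW+\sqrt WN_1$, with $N_1$ standard normal. Almost surely,

$$w^\top(c-\mu)=\sigma(w)\,Q_{a(w)}(U_w),\qquad \sigma(w)=\sqrt{w^\top\Sigma w},\quad a(w)=\frac{\gamma^\top w}{\sigma(w)}. \tag{3}$$

### 2.1 Preliminary lemmas

We use the following facts on the Bessel function $K_\nu$ for real $\nu$ [14, §§10.30, 10.32, 10.40, 10.42].

- It has no zero in $\operatorname{Re}\zeta>0$, and $\sqrt{2\zeta/\pi}\,e^\zeta K_\nu(\zeta)\to1$ as $|\zeta|\to\infty$ there.
- As a function of $y=1/\zeta>0$, this expression extends smoothly to $[0,\infty)$. Its Taylor series at $0$ is $1+(4\nu^2-1)y/8+\cdots$, with coefficients polynomial in $\nu$.
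- For $\nu\ne0$, $\zeta^{|\nu|}K_\nu(\zeta)$ has a positive limit as $\zeta\downarrow0$.

Put $\rho=K_{\lambda+1/2}/K_{\lambda-1/2}$. Then $\rho(1/y)=1+y\kappa(y)$, where $\kappa$ is smooth on $[0,\infty)$, $\kappa(0)=\lambda$, and the Taylor coefficients of $\kappa$ are polynomials in $\lambda$. Assumption 2.1 is in force in the next three lemmas.

**Lemma 2.1.** *For each $a_0>0$ there are a complex disc around $a_0$ and a constant $C$, both independent of $p$, such that $a\mapsto Q_a(p)$ extends holomorphically to the disc with $|Q_a(p)|\le C(1+|Q_{a_0}(p)|)$.*

*Proof.* Let $\Phi$ be the standard normal distribution function. Differentiating $\mathbb E\,\Phi((Q_a-aW)/\sqrt W)=p$ gives
$$\partial_aQ_a=\mathbb E[W\mid aW+\sqrt WN_1=Q_a].$$
The conditional distribution of $W$ is GIG with parameters $(\lambda-\frac12,\,1+Q_a^2,\,\psi+a^2)$. Substitute
$$a=\tfrac12(e^u-\psi e^{-u}),\qquad \alpha=\tfrac12(e^u+\psi e^{-u}),\qquad Q_a=\sinh\xi .$$
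Then $\alpha^2=\psi+a^2$ and $da/du=\alpha$, and the conditional mean is $\alpha^{-1}\cosh\xi\;\rho(\alpha\cosh\xi)$. Hence

$$\frac{d\xi}{du}=\rho(\alpha\cosh\xi). \tag{4}$$

Let $u_0$ correspond to $a_0$. For $u$ in a small disc around $u_0$ and $|\operatorname{Im}\xi|<\pi/8$, the number $\alpha\cosh\xi$ has argument in $[-\pi/4,\pi/4]$ and modulus at least $\alpha(u_0)/2$. The right side of (4) is therefore holomorphic and bounded there. By Cauchy's existence theorem, every real solution extends to one fixed disc, on which $|\xi(u)-\xi(u_0)|<\pi/8$. The bound follows. □

We now expand the quantile at $a=\infty$. Put $\delta=e^{-2u}$, so that $a=(1-\psi\delta)/(2\sqrt\delta)$. Let $Y(\delta)=2\sqrt\delta\,Q_a(p)$, and let $t$ be the $p$-quantile of $W$.

**Lemma 2.2.** *a) $Y$ extends smoothly to an interval $[0,\delta_0]$. On it, $|Y|\le C(t+1/t)$ and $|\partial_\delta^jY|\le C_j(1+1/t)^{N_j}$ for $j\ge1$, with all constants independent of $p$.*

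*b) Let $A_j$ and $B_j$ be the coefficients of $\delta^j$ in the Taylor series of $Y$ and $Y^2$. Define*
$$L_1=A_1+\psi A_0,\qquad L_{2j-2}=A_j\ \ (j\ge2),\qquad L_{2j-3}=B_j\ \ (j\ge3).$$
*Then $L_m$ is a linear combination of $t^{-m},\dots,t^{-1},1,t$ whose coefficients are polynomials in $(\lambda,\psi)$. If $\lambda\ne0$, the coefficient of $t^{-m}$ is nonzero.*

*Proof.* a) With $z=e^{\xi-u}$ we have $Y=z-\delta/z$, and (4) becomes

$$\frac{dz}{d\delta}=\frac{-2\kappa(y)}{(1+\psi\delta)(1+\delta/z^2)},\qquad y=\frac{4\delta}{z(1+\psi\delta)(1+\delta/z^2)}\le2\sqrt\delta. \tag{5}$$

Also $d\log z/du=y\kappa(y)=O(e^{-u})$, uniformly in $p$. So $z$ has a positive limit as $\delta\downarrow0$, and the ratio of $z$ to this limit lies between two positive constants. Since $Q_a(p)/a\to t$, the limit is $t$. The right side of (5) is smooth on $[0,\delta_0]\times(0,\infty)$. It and each of its partial derivatives are bounded by a constant times a power of $1+1/z$. Repeated differentiation gives a).

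b) By (5), the Taylor coefficients of $z$ of order $j\ge1$ are polynomials in $(1/t,\lambda,\psi)$. The same then holds for $A_j$, $j\ge1$, while $A_0=t$. Hence $B_j$ contains no power of $t$ above the first when $j\geq1$. Also $L_1=-1/t-2\lambda+\psi t$.

To find the lowest powers, substitute $z=t\hat z$ and $\delta=t^2\eta$ in (5). The Taylor coefficients of $\hat z$ in $\eta$ are polynomials in $t$. Coefficient by coefficient,
$$\frac{d\hat z}{d\eta}=\frac{-2\lambda t}{1+\eta}+O(t^2),\qquad\text{so}\qquad \hat z=1-2\lambda t\log(1+\eta)+O(t^2).$$
Therefore
$$Y=t\big[1-\eta-2\lambda t(1+\eta)\log(1+\eta)+O(t^2)\big],$$
$$Y^2=t^2\big[(1-\eta)^2-4\lambda t(1-\eta^2)\log(1+\eta)+O(t^2)\big].$$
The lowest terms of $A_j$ for $j\ge2$ and of $B_j$ for $j\ge3$ are thus
$$\frac{2\lambda(-1)^{j+1}}{j(j-1)}\,t^{2-2j}\qquad\text{and}\qquad\frac{8\lambda(-1)^{j+1}}{j(j-2)}\,t^{3-2j}. \qquad\square$$

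The next lemma is the main step. It says that no nonconstant reweighting of the probability levels keeps the first two moments polynomial in $a$.

**Lemma 2.3.** *Let $\varphi\in L^2(0,1)$, with $\varphi$ bounded if $\psi=0$. The functions*
$$M_j(a)=\int_0^1Q_a(p)^j\varphi(p)\,dp,\qquad j=1,2,$$
*are real analytic on $(0,\infty)$. If $\lambda\ne0$ and both are polynomials, then $\varphi$ is constant almost everywhere.*

*Proof.* Analyticity follows from Lemma 2.1. Suppose that $M_1$ and $M_2$ are polynomials, and let $\tilde\varphi(t)=\varphi(\mathbb P(W\le t))$.

By Lemma 2.2 a), the functions $\int Y\varphi\,dp=2\sqrt\delta\,M_1(a)$ and $\int Y^2\varphi\,dp=4\delta M_2(a)$ are smooth at $\delta=0$ and can be differentiated under the integral. Boundedness gives $\deg M_j\le j$. Smoothness excludes a constant term in $M_1$ and a linear term in $M_2$. So the first function is a multiple of $1-\psi\delta$, and the second is a polynomial in $\delta$ of degree at most two. Comparing Taylor coefficients,

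$$\mathbb E[\tilde\varphi(W)L_m(W)]=0,\qquad m\ge1. \tag{6}$$

We compare the $L_m$ with
$$T_m(t)=t^{-m}+2(\lambda+1-m)t^{1-m}-\psi t^{2-m},\qquad m\ge1.$$
These satisfy $T_m(t)\pi(t)=2\,(t^{2-m}\pi(t))'$, so $\mathbb E\,T_m(W)=0$. Eliminating negative powers one at a time, we write $L_m$ as a combination of $T_1,\dots,T_m$ plus a remainder $r_0+r_1t$, where $r_0,r_1$ are polynomials in $(\lambda,\psi)$.

Identity (6) holds for $\varphi\equiv1$, for every $\lambda$ and every $\psi>0$. Hence $r_0+r_1\mathbb EW=0$. For $-1<\lambda<0$,
$$\mathbb EW=\frac{K_{\lambda+1}(\sqrt\psi)}{\sqrt\psi\,K_\lambda(\sqrt\psi)}\sim\text{const}\cdot\psi^{-\lambda-1}\qquad(\psi\downarrow0),$$
so $\mathbb EW$ is not a rational function of $\psi$. Thus $r_0$ and $r_1$ vanish for these $\lambda$, and being polynomials they vanish identically.

By Lemma 2.2 b), the triangular relation between $(L_m)$ and $(T_m)$ is invertible when $\lambda\ne0$. So (6) holds with $T_m$ in place of $L_m$, that is,
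$$\int_0^\infty\tilde\varphi(t)\,\big(t^{-j}\cdot t\pi(t)\big)'\,dt=0,\qquad j\ge0.$$
Since $1/W$ has an exponential moment, the function $\theta\mapsto\int\tilde\varphi(t)\,(e^{i\theta/t}\,t\pi(t))'\,dt$ is holomorphic in a strip around the real axis. All its derivatives vanish at $0$, so it is zero. Fourier inversion in the variable $1/t$ gives $\int\tilde\varphi(t)\,(h(t)\,t\pi(t))'\,dt=0$ for all $h\in C_c^\infty(0,\infty)$. As $t\pi(t)$ is smooth and positive, $\tilde\varphi$ has zero distributional derivative. □

### 2.2 Case study: separate weights

In (JP) each row has its own weight vector. We need to vary only one of them.

**Theorem 2.1.** *Let $c\sim GH_d(\lambda,\chi,\psi,\mu,\Sigma,\gamma)$ satisfy Assumption 2.1, with $d\ge2$, $\gamma\ne0$ and $\lambda\ne0$. Let $V$ be a random vector such that $(U_w,V)$ has the same distribution for all $w$ in a nonempty open set $O\subset\mathbb R^d\setminus\{0\}$. Then $c$ is independent of $V$.*

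*In particular, if all rows are of this kind and are decision independent on a nonempty open set of weights, such as the positive weights, then $C$ in (2) is the product copula.*

*Proof.* We may take $\mu=0$ and $\Sigma=I$. Shrinking $O$, and replacing it by $-O$ if necessary, we may assume that $\gamma^\top w>0$ on $O$ and that no $w\in O$ is parallel to $\gamma$.

For a Borel set $A$, the bounded function $\varphi(p)=\mathbb P(V\in A\mid U_w=p)$ does not depend on $w\in O$. There is a unit vector $e\perp\gamma$ such that
$$w(a)=a\gamma/|\gamma|^2+\sqrt{1-a^2/|\gamma|^2}\;e$$
is a positive multiple of a point of $O$ for all $a$ in some interval inside $(0,|\gamma|)$. On this interval, (3) gives
$$M_j(a)=\mathbb E\big[(w(a)^\top c)^j\,\mathbf 1_{V\in A}\big]=P_j(a)+\tilde P_j(a)\sqrt{|\gamma|^2-a^2},\qquad j=1,2,$$
with polynomials $P_j,\tilde P_j$. By analyticity the two outer expressions agree on $(0,|\gamma|)$. Since $M_j$ is analytic at $|\gamma|$, we get $\tilde P_j=0$. Lemma 2.3 now shows that $\varphi$ is constant.

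Hence $\Delta(w)=\mathbb E\big[e^{iw^\top c}(\mathbf 1_{V\in A}-\mathbb P(V\in A))\big]$ vanishes on $O$. Fix $w\in O$ and $\theta$ with $\gamma^\top\theta>0$. Then $\mathbb Ee^{-s\theta^\top c}<\infty$ for small $s>0$. So $y\mapsto\Delta(w+y\theta)$ is holomorphic in a strip above the real axis and continuous up to that axis. It vanishes on a real interval, and therefore everywhere. These lines through $w$ cover a dense set, so $\Delta\equiv0$.

For the last claim, apply this to each row, with $V$ the vector of the other $U^l_{w_l}$. □

Both $\gamma\ne0$ and $\lambda\ne0$ are necessary, by Proposition 3.2 below.

### 2.3 Case study: linear constraints

When $g^k(x)=x$ for all $k$, the weights move together and decision independence is a weaker requirement. Identical rows satisfy it, for instance, so some parameters must be excluded.

**Theorem 2.2.** *Let $n\ge3K$, and let $\Sigma_1,\dots,\Sigma_K$ be positive definite $n\times n$ matrices. For Lebesgue almost every $(\gamma_1,\dots,\gamma_K)$ the following holds. Let $c^k\sim GH_n(\lambda_k,\chi_k,\psi_k,\mu_k,\Sigma_k,\gamma_k)$, with $\lambda_k\ne0$ and $\chi_k,\psi_k>0$, have any joint distribution. If the copula of $(x^\top c^1,\dots,x^\top c^K)$ is constant for $x$ in a nonempty open set, then it is the product copula there.*

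*Proof.* Fix $k$ and a nonzero $x_0\in\mathbb Q^n$. The $3K-1$ homogeneous equations

$$v^\top\Sigma_lv=v^\top\Sigma_lx_0=0\quad(l=1,\dots,K),\qquad\gamma_l^\top v=0\quad(l\ne k) \tag{7}$$

have a nonzero solution $v\in\mathbb C^n$, and they do not involve $\gamma_k$. The set of $(\gamma_l)$ for which every solution has $\gamma_k^\top v=0$ is semialgebraic, and its sections in $\gamma_k$ lie in proper subspaces. It is therefore a null set. We remove these countably many null sets, and also those on which some $\gamma_l^\top x_0$ vanishes.

Take a nonzero rational $x_0$ in the given open set. We may assume $\mu_l=0$ and, after changing the sign of some rows, $a_l(x_0)>0$ for all $l$. Let $(U_1,\dots,U_K)$ follow the common copula. For integers $j_l\ge0$ and real $x$ near $x_0$, (3) gives
$$\mathbb E\prod_l(x^\top c^l)^{j_l}=\prod_l\sigma_l(x)^{j_l}\cdot\mathbb E\prod_lQ^l_{a_l(x)}(U_l)^{j_l}.$$
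The left side is a polynomial in $x$. By Lemma 2.1, the right side is holomorphic near $x_0$ in $\mathbb C^n$, so the identity holds there too.

Restrict it to $x=x_0+yv$, where $v$ solves (7) and $\gamma_k^\top v\ne0$. On this complex line every $\sigma_l$ is constant, $a_l$ is constant for $l\ne k$, and $a_k$ is affine and nonconstant. Put $Y_l=Q^l_{a_l(x_0)}(U_l)$. Then
$$a\mapsto\mathbb E\Big[Q^k_a(U_k)^{j_k}\prod_{l\ne k}Y_l^{j_l}\Big]$$
is a polynomial. By Lemma 2.3, $\mathbb E[\prod_{l\ne k}Y_l^{j_l}\mid U_k]$ is constant, for all exponents. The vector $(Y_l)_{l\ne k}$ has an exponential moment, so its moments determine its distribution. Hence it is independent of $U_k$, and so is $(U_l)_{l\ne k}$. This holds for each $k$. □

## 3 Dependent rows under pencil distributions

### 3.1 Introduction to pencil distributions

Let $b\in\mathbb R^d$, let $D$ be a positive semidefinite $d\times d$ matrix, and put
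$$q(z)=1+2b^\top z-z^\top Dz,\qquad\Omega=\{q>0\},\qquad\tau(z)=\frac{|z|^2}{q(z)}\quad(z\in\Omega).$$

**Definition 3.1.** *A random vector $Z$ has a standard pencil distribution if its density is*
$$q(z)^{-(d+1)/2}f_0(\tau(z))$$
*on $\Omega$ and zero elsewhere, for a measurable $f_0\ge0$. An invertible affine image of $Z$ has a pencil distribution, and $R=\tau(Z)$ is its radius.*

The choice $b=0$, $D=0$ gives all elliptical distributions with a density. For any $b$ and $D$, a suitable $f_0$ gives the radius any prescribed density on $(0,\infty)$.

For $s\in\mathbb R$, let $M_s=I+s^2D$ and $e_s=(1+s^2b^\top M_s^{-1}b)^{1/2}$. Completing the square gives

$$s^2q(z)-|z|^2=s^2e_s^2-(z-m_s)^\top M_s(z-m_s),\qquad m_s=s^2M_s^{-1}b. \tag{8}$$

So the sets $E_t=\{\tau\le t\}$ are strictly nested ellipsoids from one pencil of quadrics, and their union is $\Omega$. Define

$$H(s,w)=w^\top m_s+s\,e_s\sqrt{w^\top M_s^{-1}w}. \tag{9}$$

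For $s\ge0$ this is the support function of $E_{s^2}$, and $H(-s,w)=-H(s,-w)$. For $w\ne0$, $H(\cdot,w)$ is an increasing bijection from $\mathbb R$ onto $w^\top\Omega$. We define $S_w$ by $w^\top Z=H(S_w,w)$. Note that $S_{-w}=-S_w$.

**Theorem 3.1.** *For every $w\ne0$, the pair $(S_w,R)$ is distributed as $(S,\,S^2+|V|^2)$, where $(S,V)\in\mathbb R\times\mathbb R^{d-1}$ has the density*
$$j(s)\,f_0(s^2+|v|^2),\qquad j(s)=e_s^{-1}(\det M_s)^{-1/2}.$$
*In particular, its distribution does not depend on $w$.*

*Proof.* Let $|w|=1$, $s>0$ and $M=M_s$. Let $z_s$ be the point where the hyperplane $\Pi=\{w^\top z=H(s,w)\}$ touches $E_{s^2}$. For $y\perp w$, write
$$q(z_s+y)=q(z_s)k(y),\qquad k(y)=1+2\ell(y)-\Delta(y),$$
with $\ell$ linear and $\Delta$ a nonnegative quadratic form. By (8),
$$\tau(z_s+y)=s^2+\frac{y^\top My}{q(z_s)k(y)}.$$

The map $y\mapsto v=y/\sqrt{k(y)}$ is a diffeomorphism from $\{k>0\}$ onto $w^\perp$. Its inverse is $y=v/(N(v)-\ell(v))$, where $N=(1+\Delta+\ell^2)^{1/2}$. Its Jacobian is
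$$k^{-(d-1)/2}\Big(1-\frac{y^\top\nabla k}{2k}\Big)=k^{-(d+1)/2}\,(1+\ell(y)).$$
Moreover $(1+\ell(y))^{-1}=1-\ell(v)/N(v)$. The last term is odd in $v$, so it cancels on averaging over $\pm v$. For measurable $G\ge0$ we obtain
$$\int_{\Pi\cap\Omega}q^{-\frac{d+1}2}G(\tau)=q(z_s)^{-\frac{d+1}2}\int_{w^\perp}G\Big(s^2+\frac{v^\top Mv}{q(z_s)}\Big)dv=\frac{\int_{\mathbb R^{d-1}}G(s^2+|v|^2)\,dv}{q(z_s)\sqrt{\det M\cdot w^\top M^{-1}w}}.$$
Here we used $\det(M|_{w^\perp})=\det M\cdot w^\top M^{-1}w$.

By (8), $q(z_s)|\nabla\tau(z_s)|=2|M(z_s-m_s)|=2se_s(w^\top M^{-1}w)^{-1/2}$. Hence
$$\partial_sH=\frac{2s}{|\nabla\tau(z_s)|}=\frac{q(z_s)\sqrt{w^\top M^{-1}w}}{e_s}.$$
The product of the last two displays is $j(s)\int G(s^2+|v|^2)\,dv$. Taking $G$ to be $f_0$ times an indicator gives the claim for $s>0$. The case $s<0$ follows on replacing $w$ by $-w$. □

Thus the quantiles of $w^\top Z$ are the values $H(s,w)$, where $s$ runs through the quantiles of one symmetric variable $S$. The median is $0$, while opposite quantiles add up to $2w^\top m_s$. So $Z$ is skewed whenever $b\ne0$.

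### 3.2 Dependence between different rows

The first two lemmas are not specific to pencil distributions, and are used again in Section 4.

**Lemma 3.1.** *If the rows are decision independent, the distribution of $(U^k_w,(c^l)_{l\ne k})$ does not depend on $w\ne0$.*

*Proof.* Let $\varphi$ be bounded and measurable. For nonzero $w_l$, the expectation $\mathbb E[\varphi(U^k_w)\exp(i\sum_{l\ne k}w_l^\top c^l)]$ is determined by the copula and the $F^l_{w_l}$. So it does not depend on $w$. By continuity this holds for all $w_l$, and Fourier uniqueness applies. □

**Lemma 3.2.** *Let $\vartheta$ be smooth and positive on $\mathbb R^2$ and even in each variable. Let $\varphi$ be continuous and even. If*
$$\int_{\mathbb R}\int_0^\infty\varphi(s)\,G(s^2+\varrho^2)\,\vartheta(s,\varrho)\,\varrho^{d-2}\,d\varrho\,ds=0$$
*for all $G\in C_c[0,\infty)$, then $\varphi=0$.*

*Proof.* This is the classical uniqueness argument for Abel equations. A smooth function that is even in $\varrho$ is a smooth function of $\varrho^2$ and the other variables [17], so $\vartheta(s,\varrho)=\vartheta_0(s,\varrho^2)$. With $h(t)=t^{-1/2}\varphi(\sqrt t)$, the hypothesis reads
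$$\int_0^r(r-t)^{(d-3)/2}\,\vartheta_0(\sqrt t,r-t)\,h(t)\,dt=0,\qquad r>0.$$
If $d$ is even, convolve with $r^{-1/2}$. This raises the exponent by $1/2$ and replaces $\vartheta_0$ by another smooth positive function. In both cases the exponent is now an integer $m\ge0$. Differentiating $m+1$ times gives $|h(r)|\le C\int_0^r|h|$ on each bounded interval. Gronwall's lemma gives $h=0$. □

Let $\nu_r$ be the probability measure on $\{\tau=r\}$ with surface density proportional to $q^{-(d+1)/2}/|\nabla\tau|$. By the coarea formula, it is the distribution of $Z$ given $R=r$.

**Definition 3.2.** *Standard pencil vectors $Z^1,\dots,Z^K$ are radially coupled if their conditional distribution given $(R_1,\dots,R_K)$ is $\nu^1_{R_1}\otimes\dots\otimes\nu^K_{R_K}$.*

Every copula of the radii defines exactly one radial coupling. The rows may have different $d$, $b$, $D$ and $f_0$.

**Theorem 3.2.** *Rows with pencil distributions are decision independent if and only if their standard versions are radially coupled.*

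*Proof.* Invertible affine maps do not affect decision independence, so we take $c^k=Z^k$. By Theorem 3.1, $U^k_w$ and $S^k_w$ determine each other almost surely, through functions that do not depend on $w$. Under a radial coupling, the $S^k_{w_k}$ are independent given the radii, with conditional distributions that do not depend on the weights. This proves sufficiency.

For necessity, fix $k$ and drop it from the notation. Let $\zeta\in C_c^\infty(\Omega\setminus\{0\})$, and put $\bar\zeta(r)=\int\zeta\,d\nu_r$. Then $\zeta_0=\zeta-\bar\zeta(\tau)$ is also smooth with compact support. Write $\zeta_0(z)=\int\hat\zeta_0(w)e^{iw^\top z}dw$, and define the bounded, continuous, even function
$$J(s)=\tfrac12\int\hat\zeta_0(w)\big(e^{iH(s,w)}+e^{iH(-s,w)}\big)\,dw.$$
Let $\nu$ be a finite measure on $\Omega$ under which all $S_w$ have the same distribution $\sigma$. Then $\sigma$ is symmetric, and Fubini's theorem gives

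$$\int\zeta_0\,d\nu=\int J\,d\sigma. \tag{10}$$

First take $d\nu=q^{-(d+1)/2}G(\tau)\,dz$ with $0\le G\in C_c[0,\infty)$. The left side of (10) vanishes by the definition of $\zeta_0$. By Theorem 3.1,
$$\iint J(s)\,j(s)\,G(s^2+|v|^2)\,dv\,ds=0,$$
so $J=0$ by Lemma 3.2.

Next take $\nu=\mathbb P(\{Z\in\cdot\}\cap A)$, where the event $A$ is determined by the other rows. By Lemma 3.1, (10) applies and gives $\mathbb E[\zeta(Z)\mathbf 1_A]=\mathbb E[\bar\zeta(R)\mathbf 1_A]$. We may multiply $\zeta$ by any smooth function of $\tau$. It follows that $Z$ has conditional distribution $\nu_R$ given $R$ and all the other rows. Applying this to each row in turn gives the product form. □

The following reformulation also covers rows that are non-invertible images of pencil vectors.

**Proposition 3.1.** *Let $c^k=\mu_k+L_kZ^k$, where the $Z^k$ are radially coupled standard pencil vectors. Let $F$ be the joint distribution function of $(S^1_{w_1},\dots,S^K_{w_K})$, which does not depend on the weights.*

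*a) The constraint in (1) holds if and only if some $s\in(0,\infty]^K$ satisfies*

$$\mu_k^\top g^k(x)+H_k\big(s_k,L_k^\top g^k(x)\big)\le\beta_k,\quad k=1,\dots,K,\qquad F(s)\ge1-\epsilon, \tag{11}$$

*where $H_k(\infty,\cdot)$ is understood as a limit. For finite $s_k$, the $k$-th inequality is an SOC constraint in $g^k(x)$.*

*b) Suppose that each $Z^k$ has dimension at least three. Among radial couplings, the feasible set is largest for comonotonic radii. For $K=2$, it is smallest for countermonotonic radii.*

*Proof.* a) Let $s_k^*\in[-\infty,\infty]$ be the supremum of the real $s_k$ satisfying the $k$-th inequality of (11). The probability in (1) equals $F(s^*)$. If it exceeds $1/2$, then every $s_k^*$ is positive, by symmetry. The conic form is (9).

b) Given $R=r$, the density of $|S|$ is proportional to $j(y)(r-y^2)^{(d-3)/2}$ on $(0,\sqrt r)$. For $d\ge3$ this family has a monotone likelihood ratio. Hence $\phi_k(r)=\mathbb P(S^k\le s_k\mid R_k=r)$ is nonincreasing when $s_k>0$. Now
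$$F(s)=\mathbb E\prod_k\phi_k(R_k)=\int_{[0,1]^K}\mathbb P\big(\phi_k(R_k)>y_k\text{ for all }k\big)\,dy.$$
The integrand attains its upper Hoeffding–Fréchet bound for comonotonic radii. For $K=2$, it attains its lower bound for countermonotonic radii. □

### 3.3 Case study: the exceptional GH rows

**Proposition 3.2.** *Consider a GH distribution satisfying Assumption 2.1, with $\gamma=0$ or $\lambda=0$. Two rows with this distribution can be decision independent with a copula other than the product.*

*Proof.* If $\gamma=0$, the row is elliptical and so has a pencil distribution. If $\lambda=0$, rescale $W$ so that $\chi=\psi=\omega$. The row is an affine image of $Z=(W-1,\sqrt{W/\omega}\,N)\in\mathbb R^{d+1}$, whose density is proportional to
$$(1+z_1)^{-(d+2)/2}\exp\Big(-\frac{\omega|z|^2}{2(1+z_1)}\Big),\qquad z_1>-1.$$
This is a standard pencil density with $q=1+z_1$.

In both cases, couple two copies radially with $R_1=R_2=R$. For $s>0$, the variable $\mathbb P(|S|>s\mid R)$ is zero on $\{R<s^2\}$ and positive on $\{R>s^2\}$. Both events have positive probability, so
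$$\mathbb P(|S^1|>s,\,|S^2|>s)=\mathbb E\big[\mathbb P(|S|>s\mid R)^2\big]>\mathbb P(|S|>s)^2. \qquad\square$$

In one dimension, the special form of the index zero density goes back to Barndorff-Nielsen's distributions on hyperbolae [1].

## 4 Extreme dependence: characterization of pencil distributions

Group-comonotonicity makes all entries of all rows functions of one scalar. For rows with densities, a natural substitute is that one scalar statistic of each row be comonotonic or countermonotonic across the rows. We consider the following statistics.

**Assumption 4.1.** *The row $c$ has a density $f$ that is positive and $C^\infty$ on an open set $\mathcal O\subset\mathbb R^d$, $d\ge2$, and zero elsewhere. The function $T:\mathcal O\to[0,\infty)$ is $C^\infty$, and its sublevel sets $\mathcal O_r=\{T\le r\}$ are compact. Its only critical point is a nondegenerate minimum $z_0$, with $T(z_0)=0$.*

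No convexity, symmetry or moment condition is imposed. By Morse theory, $\mathcal O$ is connected and each level set $\{T=r\}$, $r>0$, is a sphere.

**Theorem 4.1.** *Given Assumption 4.1, suppose that the distribution of $(U_w,T(c))$ does not depend on $w\ne0$. Then $c$ has a pencil distribution, and $T(c)$ is a strictly increasing function of its radius.*

*Proof.* Let $h_r(w)=\max_{\mathcal O_r}w^\top z$. Put $H(s,w)=h_{s^2}(w)$ for $s\ge0$, and $H(s,w)=-h_{s^2}(-w)$ for $s\le0$. This function is continuous and strictly increasing in $s$. Define $S_w$ by $w^\top c=H(S_w,w)$.

The essential supremum of $U_w$ on $\{T(c)\le r\}$ is $F_w(h_r(w))$, and the essential infimum is $F_w(-h_r(-w))$. So $F_w(H(s,w))$ does not depend on $w$, and neither does the distribution of $(S_w,T(c))$.

*Step 1: the sets $\mathcal O_r$ are convex, with positive curvature.* Take a smooth, compactly supported $G\ge0$ that is positive on $[0,r+1]$. The function
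$$\Psi(w,\beta)=\int_{w^\top z\le\beta}G(T)f\,dz$$
is smooth for $w\ne0$, and $\partial_\beta\Psi>0$ at $\beta=h_r(w)$. Since $\Psi(w,h_r(w))$ is constant in $w$, the implicit function theorem shows that $h_r$ is smooth.

Thus the convex hull of $\mathcal O_r$ has a unique support point $\nabla h_r(w)$ in each direction, and this point lies in $\{T=r\}$. The boundary of the hull is then a compact hypersurface inside the connected hypersurface $\{T=r\}$. By invariance of domain the two coincide, so $\mathcal O_r$ is strictly convex. Its Gauss map has the smooth inverse $\nabla h_r$. Hence $\nabla^2T$ is positive definite on its tangent spaces.

*Step 2: the sets $\mathcal O_r$ are ellipsoids.* Fix a unit vector $w$. By Step 1, on each hyperplane $w^\top z=\beta$ that meets $\mathcal O$, the function $T$ has a unique critical point, which is a nondegenerate minimum. This point is smooth in $\beta$. The minimum value has nonzero derivative in $\beta$, except at $w^\top z_0$, where its second derivative is positive. Its signed square root is therefore a diffeomorphism, with inverse $H(\cdot,w)$. Let $z_s$ be the minimizer for $\beta=H(s,w)$.

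For a unit vector $\theta\perp w$, the function $y\mapsto\operatorname{sign}(y)\sqrt{T(z_s+y\theta)-s^2}$ is smooth in $(s,\theta,y)$, has positive derivative in $y$, and has range $\mathbb R$. Let $y=Y(s,\theta,\varrho)$ be its inverse. In polar coordinates, the pair $\big(S_w,\sqrt{T(c)-S_w^2}\big)$ has density $\varrho^{d-2}\vartheta(s,\varrho)$, where
$$\vartheta(s,\varrho)=\partial_sH\int_{|\theta|=1,\ \theta\perp w}f(z_s+Y\theta)\,(Y/\varrho)^{d-2}\,\partial_\varrho Y\,d\theta .$$
This function is smooth, positive and independent of $w$. It is even in $\varrho$, because $Y(s,-\theta,-\varrho)=-Y(s,\theta,\varrho)$. It is even in $s$, because $S_{-w}=-S_w$.

For $i=1,2$ and $G\in C_c[0,\infty)$,
$$\mathbb E\big[H(S_w,w)^iG(T(c))\big]=\mathbb E\big[(w^\top c)^iG(T(c))\big]$$
is a homogeneous polynomial of degree $i$ in $w$. Let $\Lambda$ be any finite linear combination of evaluations at nonzero points that annihilates such polynomials. Lemma 3.2 applies to $\varphi(s)=\Lambda[H(s,\cdot)^i+H(-s,\cdot)^i]$ and gives $\varphi=0$.

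It follows that $h_r(w)-h_r(-w)$ is linear in $w$, and that $h_r(w)^2+h_r(-w)^2$ is a quadratic form. Then $(h_r(w)+h_r(-w))^2$ is a quadratic form too. So
$$h_r(w)=w^\top m(r)+\sqrt{w^\top A_rw},$$
with $A_r$ positive definite and with $m(r)$ and $A_r$ smooth in $r>0$. Equivalently,
$$\mathcal O_r=\{P_r\ge0\},\qquad P_r(z)=1-(z-m(r))^\top A_r^{-1}(z-m(r)).$$

*Step 3: the density on each ellipsoid.* Write $\dot P_r=\partial_rP_r$, and let $s=\sqrt r$. Differentiating $P_{T(z)}(z)=0$ at $z_s$ gives $\dot P_r>0$ there, and
$$|\nabla T|=\frac{|\nabla P_r|}{\dot P_r}=\frac2{\dot P_r\sqrt{w^\top A_rw}},\qquad\nabla^2T|_{w^\perp}=\frac2{\dot P_r}A_r^{-1}|_{w^\perp}.$$
Also $\partial_sH=2s/|\nabla T|$ and $\det(A_r^{-1}|_{w^\perp})=w^\top A_rw/\det A_r$. Hence, up to factors that depend only on $r$,
$$\vartheta(s,0)\ \propto\ \frac{f(z_s)}{|\nabla T|\sqrt{\det(\nabla^2T|_{w^\perp})}}\ \propto\ f(z_s)\,\dot P_r(z_s)^{(d+1)/2}.$$
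Since $\vartheta$ does not depend on $w$,

$$f\,\dot P_r^{(d+1)/2}\ \text{ is constant on }\partial\mathcal O_r. \tag{12}$$

The conditional distribution $\nu_r$ of $c$ given $T(c)=r$ therefore has surface density proportional to $\dot P_r^{-(d-1)/2}/|\nabla P_r|$.

*Step 4: the ellipsoids form a pencil.* Fix $r>0$. For large $N$, the quadratic polynomial $q_1=\dot P_r+NP_r$ is concave, and positive on $\mathcal O_r$. Let $\theta>0$ be the maximum of $P_r/q_1$ on $\mathcal O_r$, attained at an interior point $z_*$. The polynomial $q_0=\theta q_1-P_r$ is nonnegative on $\mathcal O_r$, zero at $z_*$ and positive on $\partial\mathcal O_r$. So it is a positive definite quadratic form in $z-z_*$.

Choose affine coordinates in which $q_0=|z|^2$, and put $q=q_1/q_1(z_*)$. We are then in the setting of Section 3.1, with $P_r=tq-|z|^2$ for some $t>0$, so $\mathcal O_r=E_t$. The conditional distribution of this pencil on $\partial E_t$ has surface density proportional to $q^{-(d-1)/2}/|\nabla P_r|$. Since $q$ is proportional to $\dot P_r$ there, that distribution is $\nu_r$.

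Let $0<r'<r$. Then $\nu_r\{w^\top z\le h_{r'}(w)\}$ is a number $p\in(1/2,1)$ that does not depend on $w$. By Theorem 3.1, the supporting half-spaces of $E_{t'}$ also have a common $\nu_r$-measure, which increases continuously from $1/2$ to $1$ as $t'$ goes from $0$ to $t$. Both statements hold at every radius, since the conditional distributions are weakly continuous in the radius. Choose $t'$ for which this measure is $p$. Under $\nu_r$ each $w^\top z$ has a unique $p$-quantile, so $\mathcal O_{r'}=E_{t'}$.

Thus all $P_{r'}$ with $r'\le r$ lie in the span of $q_0$ and $q_1$. Since $r$ is arbitrary and distinct ellipsoids have linearly independent equations, all $P_r$ lie in one two-dimensional space. In suitable coordinates it is spanned by $|z|^2$ and some $q=1+2b^\top z-z^\top Dz$. Adding a multiple of $|z|^2$ to $q$, we make the smallest eigenvalue of $D$ equal to zero.

Each $P_r$ is positive at the origin and strictly concave. It is therefore a positive multiple of $t(r)q-|z|^2$ with $t(r)>0$, and $t(r)$ is smooth and strictly increasing. So $\tau=t(T)$ on $\mathcal O$, and $\dot P_r$ is proportional to $q$ on $\partial\mathcal O_r$. By (12), $fq^{(d+1)/2}$ is a function of $\tau$ on $\mathcal O\setminus\{0\}$. As $\mathcal O=\{\tau<\sup_rt(r)\}$, the density $f$ is a pencil density. □

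**Theorem 4.2.** *Let $(c^1,T_1)$ and $(c^2,T_2)$ satisfy Assumption 4.1. The following are equivalent.*

1. *Some decision independent coupling of $c^1$ and $c^2$ makes $T_1(c^1)$ and $T_2(c^2)$ comonotonic or countermonotonic.*
2. *Every bivariate copula is the copula of $(T_1(c^1),T_2(c^2))$ under some decision independent coupling.*
3. *Both rows have pencil distributions, and each $T_k(c^k)$ is a strictly increasing function of the radius of $c^k$.*

*Proof.* Statement 3 implies 2 by Theorem 3.2, and 2 implies 1. Assume 1. Both statistics have continuous distributions, so $T_1(c^1)$ is almost surely a function of $c^2$. By Lemma 3.1, the distribution of $(U^1_w,T_1(c^1))$ does not depend on $w$, and Theorem 4.1 applies. The same argument applies to $c^2$. □

**Remark 4.1.** A pencil density that is positive on all of $\mathbb R^d$ has $b=0$ and $D=0$, so it is elliptical. Hence a non-elliptical finite mixture of nondegenerate Gaussian distributions admits no extreme dependence in the sense of Theorem 4.2. The index zero rows of Proposition 3.2 are consistent with this, since their radius involves the hidden variable $W$.

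## 5 Conclusion

A fixed copula in (2) is a strong restriction on the rows. For the skewed GH rows covered by Theorems 2.1 and 2.2, it can only be the product copula, so an exact model with any other copula must let that copula vary with the decision. Pencil distributions keep skewness, flexible tails and an arbitrary copula between the radii, and they lead to the exact reformulation (11). Under Assumption 4.1 and for weights of arbitrary sign, they are the only rows with such a radius.

Three questions are not settled here. Section 2 does not cover the variance-gamma case $\chi=0$. We do not know whether Theorem 4.1 has an analogue for nonnegative weights only. Finally, (11) is conic for fixed $s$, and we have not addressed its joint convexity in $(x,s)$.
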